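# THE PROXIMAL MULTIPLIER METHOD WITHOUT KUHN-TUCKER PAIRS: ANALYTIC AND LOCALLY NONCONICAL PROBLEMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar's convergence theorem for the proximal multiplier method assumes that a Kuhn-Tucker pair exists. We remove this assumption for convex programs in $R^n$ whose data are real analytic or, more generally, locally nonconical. With summable errors, the primal sequence converges whenever an optimal solution exists, even if the solution set is unbounded. For inconsistent constraints, the same holds for minimization over the points of least violation. A rate of convergence is obtained for analytic data. The results extend to continuous monotone variational inequalities with locally nonconical constraints, where the whole primal sequence converges if the solution is unique, or if a solution exists and the operator is analytic and paramonotone.

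## 1. INTRODUCTION

Consider differentiable convex functions $f_0,\dots,f_m$ on $R^n$, a nonempty closed convex set $X\subset R^n$, and the problem

$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ over all } x\in X \text{ with } f(x)\le 0,$$

where $f=(f_1,\dots,f_m)$. A subscript $+$ will denote the componentwise positive part. The *proximal multiplier method* of Rockafellar [1], [2] is the following scheme.

$$\text{parameters: } \mu>0,\quad 0<c_k\nearrow c_\infty\le\infty;\qquad \text{starting pair: } (x^0,y^0)$$

$$F_k(x)=f_0(x)+\frac1{2c_k}\,|(y^k+c_kf(x))_+|^2+\frac{\mu^2}{2c_k}|x-x^k|^2$$

$$x^{k+1}\in X \text{ approximately minimizes } F_k \text{ over } X$$

$$y^{k+1}=(y^k+c_kf(x^{k+1}))_+ .$$

The accuracy of the minimization is measured by

$$\delta_k=\operatorname{dist}\big(0,\nabla F_k(x^{k+1})+N_X(x^{k+1})\big),$$

where $N_X$ is the normal cone. The stopping rule in [1] is

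$$\delta_k\le\frac{\varepsilon_k}{c_k}\max\Big\{1,\big[\mu^2|x^{k+1}-x^k|^2+|y^{k+1}-y^k|^2\big]^{1/2}\Big\},\qquad \sum_k\varepsilon_k<\infty. \tag{1}$$

Theorem 1 of [1] states that, if a Kuhn-Tucker pair exists, then $(x^k,y^k)$ converges to one. It also estimates the rate in terms of a Lipschitz constant for the inverse of the Kuhn-Tucker operator. Theorem 2 of [1] does the same for monotone variational inequalities. Later work on this method and the underlying proximal point algorithm has weakened the Lipschitz condition [3], [4], admitted variable and semidefinite metrics [5], [6], and found exact worst-case rates [7]. These convergence results still require the operator to have a zero.

A problem as simple as minimizing $-x$ subject to $x^2\le0$ has a solution but no Kuhn-Tucker pair. In such a case $(x^k,y^k)$ is unbounded, and the usual argument, which follows its distance to a Kuhn-Tucker pair, says nothing about $x^k$.

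The closest earlier results on this situation concern other algorithms. For the ordinary multiplier method ($\mu=0$), Chiche and Gilbert [8], Dai and Zhang [9], and Andrews, Carpentier and Taylor [10] show in various senses that the nearest feasible problem is solved. The last of these papers allows that problem to lack multipliers. These analyses rest on the fact that the multipliers by themselves perform a proximal maximization, which is no longer so when $\mu>0$. For splitting methods without dual solutions, there are results on averaged iterates [11] and on objective values [12]. We know of no earlier theorem giving convergence of the whole primal sequence of the proximal multiplier method for nonlinear programs without multipliers.

We prove such a theorem for the *locally nonconical* data defined in §2. This class contains all real analytic convex functions, all strictly convex functions, and all sums of convex functions of single linear forms. It therefore covers convex quadratically constrained, convex polynomial and (in convex form) geometric programs.

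Feasibility need not be assumed. Let $C$ be the set of minimizers of $|f(x)_+|$ over $X$. If $x\in C$, then $f(x)_+$ is the unique element $s$ of least norm in the convex set $U=f(X)+R^m_+$. Hence, when $C\neq\emptyset$,

$$C=\{x\in X\mid f(x)\le s\},\qquad f(x)_+=s\ \text{ on } C. \tag{2}$$

Let $S$ be the set of minimizers of $f_0$ over $C$. For a feasible problem, $s=0$ and $S$ is the set of optimal solutions of (P).

Two accuracy conditions will be used:

$$\text{(A)}\quad\sum_k\delta_k^2<\infty,\qquad\qquad \text{(B)}\quad\sum_kc_k\delta_k<\infty .$$

Condition (B) is the rule of [2], and it implies (A). We shall see that (1) always implies (A), and that it implies (B) when $c_\infty<\infty$.

The main result, in §4, is that for locally nonconical data and under (B) there are only two possibilities. Either $S\ne\emptyset$ and $x^k$ converges to a point of $S$, or $S=\emptyset$ and $|x^k|\to\infty$. If $S$ is a single point, (A) suffices. Unlike [1], we work in finite dimensions and restrict the data. Examples will show that neither restriction can simply be dropped. Variational inequalities are treated in §5.

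## 2. LOCALLY NONCONICAL SETS AND FUNCTIONS

A closed convex set $X$ is *locally nonconical* if, for every $a,b\in X$,

$$x+\tfrac12(b-a)\in X\quad\text{for all } x\in X \text{ sufficiently near } a. \tag{3}$$

This notion is taken from Akemann, Shell and Weaver [13]. Correspondingly, we call a convex function $g:R^n\to R$ locally nonconical if, for every $a,b\in R^n$,

$$g\big(x+\tfrac12(b-a)\big)\le g(x)+\tfrac12\big(g(b)-g(a)\big)\quad\text{for all } x \text{ sufficiently near } a. \tag{4}$$

**Proposition 1**

*A finite convex function is locally nonconical if it is real analytic, strictly convex, or a function of one variable. The property is preserved by addition and by composition with an affine mapping. A set defined by finitely many inequalities $g_j(x)\le0$, with each $g_j$ locally nonconical, is locally nonconical.*

**Proof**

If $g$ is not affine on $[a,b]$, then (4) is strict at $x=a$ and holds nearby by continuity. This settles the strictly convex case. It remains to consider $a\neq b$ with $g$ affine on $[a,b]$.

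An analytic $g$ is then affine on the whole line through $a$ and $b$. Its epigraph is closed, convex, and contains a line of direction $(b-a,\,g(b)-g(a))$. The epigraph is thus invariant under translation in that direction, so (4) holds with equality. In one variable we may suppose $a<b$. Then (4) holds because no slope of $g$ to the left of $b$ exceeds its slope on $[a,b]$. The assertions about sums and affine mappings are immediate from (4).

Since (3) is preserved by finite intersections, it suffices to treat one inequality $g\le0$. Let $a,b$ satisfy it. If $g(a)<0$, then $g<0$ near $(a+b)/2$, which gives (3). If $g(a)=0$, then $g(b)\le g(a)$, and (4) gives (3). ∎

The property of analytic functions used here is the faithful convexity of [14]. Analyticity has been used in a similar way to prove convergence of central paths [15].

For the rest of this section, $X,f_1,\dots,f_m$ are locally nonconical and $C\ne\emptyset$. Let $D$ be a nonempty convex subset of $C$, let $\bar x$ lie in its relative interior $\operatorname{ri}D$, and let $L$ be the subspace parallel to $D$. Write

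$$x=\bar x+p(x)+q(x),\qquad p(x)\in L,\quad q(x)\in L^\perp,$$

$$I=\{i\mid f_i(\bar x)=s_i\},\qquad J=\{i\mid f_i(\bar x)<s_i\}.$$

It is essential in the next statement that no bound is placed on $p(x)$.

**Proposition 2**

*For every sufficiently small $r>0$ the following hold.*

*(a) Let $x\in X$ with $|q(x)|\le r$, and let $l\in L$ with $|l|\le r$. Then $b=\bar x+q(x)+l$ lies in $X$, and $f_i(b)\le f_i(x)$ for $i\in I$.*

*(b) Let $x^k\in X$ satisfy $\limsup_k f_i(x^k)\le s_i$ for all $i$. If $|q(x^k)|\ge r$ and $q(x^k)/|q(x^k)|\to d$, then $\bar x+rd\in C$.*

**Proof**

Choose finitely many $l_j\in L$ with $\bar x+2l_j\in D$ whose convex hull is a neighborhood of $0$ in $L$. For $i\in I$ we have $f_i(\bar x+2l_j)\le f_i(\bar x)$. Apply (3) and (4) to the pairs $\bar x,\ \bar x+2l_j$ and take convex combinations. For small $r$, whenever $|x'-\bar x|\le2r$, $l\in L$ and $|l|\le r$, we obtain

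$$f_i(x'+l)\le f_i(x')\quad(i\in I),\qquad\qquad x'\in X\ \Rightarrow\ x'+l\in X. \tag{5}$$

We also take $r$ so small that $f_i<s_i$ within distance $2r$ of $\bar x$ for $i\in J$.

(a) Put $p=p(x)$ and $q=q(x)$. For $i\in I$, the restriction of $f_i$ to $\bar x+q+L$ has a local maximum at $\bar x+q$ by (5). Being convex, it is constant near that point and has its global minimum there. Thus $f_i(b)\le f_i(\bar x+q)\le f_i(x)$.

Let $\theta$ be the largest number in $[0,1]$ with $\bar x+\theta q\in X$. Choose $\tau\in(0,1)$ with $\tau|p|\le r$, and apply (5) to

$$x'=(1-\tau)(\bar x+\theta q)+\tau x,\qquad l=-\tau p.$$

This gives $\bar x+(\theta+\tau(1-\theta))q\in X$, which forces $\theta=1$. Another application of (5) gives $b\in X$.

(b) Let $\theta_k=r/|q(x^k)|\le1$, and apply (a) with $l=0$ to $\bar x+\theta_k(x^k-\bar x)$. The point $\bar x+\theta_kq(x^k)$ lies in $X$, and for $i\in I$ the value of $f_i$ there is at most $s_i+\theta_k(f_i(x^k)-s_i)$. Pass to the limit. The constraints with $i\in J$ hold by the choice of $r$. ∎

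The following continuity property is known for weakly analytic constraint functions; see Bank, Guddat, Klatte, Kummer and Tammer [16]. Related openness results are in [13].

**Proposition 3**

*Suppose that $s^k\to s$ and that the sets $C_k=\{x\in X\mid f(x)\le s^k\}$ are nonempty. Then every $b\in C$ is the limit of points $b^k\in C_k$.*

**Proof**

The set of such limits is closed, so it suffices to treat $b=\bar x\in\operatorname{ri}C$. Take $D=C$ and choose $x^k\in C_k$. Then $q(x^k)\to0$, for otherwise Proposition 2(b), applied to a subsequence, would give a point of $C$ outside $\bar x+L$.

Put $b^k=\bar x+q(x^k)$. For large $k$, Proposition 2(a) gives $b^k\in X$ and $f_i(b^k)\le s_i^k$ for $i\in I$. For $i\in J$ the same inequality eventually holds because $f_i(b^k)\to f_i(\bar x)<s_i$. ∎

## 3. PROXIMAL POINT ALGORITHM FOR OPERATORS WITHOUT ZEROS

Let $T$ be a maximal monotone operator on a Euclidean space, and consider sequences with

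$$z^{k+1}=z^k-c_k(w^{k+1}-e^k),\qquad w^{k+1}\in T(z^{k+1}),\qquad |e^k|=\delta_k . \tag{6}$$

The closure of the range of $T$ is convex [17]. Its element $\bar w$ of least norm therefore satisfies

$$|w-\bar w|^2\le|w|^2-|\bar w|^2\quad\text{for all } w\in\operatorname{range}T. \tag{7}$$

Put $t_k=\sum_{j<k}c_j$ and $\sigma_k=(\sum_{j<k}c_j^2)^{1/2}$. The next proposition adapts classical facts about products of resolvents (see Reich [18] and Brézis and Lions [19]) to the errors allowed by (A).

**Proposition 4**

*For $k\ge1$ and any $\hat w\in T(\hat z)$,*

$$|w^{k+1}|^2\le|w^k|^2+\delta_k^2, \tag{8}$$

$$\Big[\sum_{j<k}c_j^2\big(|w^{j+1}|-|\hat w|\big)_+^2\Big]^{1/2}\le|z^0-\hat z|+\sum_{j<k}c_j\delta_j. \tag{9}$$

*Under (A), $w^k\to\bar w$ and $z^k/t_k\to-\bar w$.*

**Proof**

Monotonicity and (6) give

$$0\le2(w^{k+1}-w^k)\cdot(e^k-w^{k+1})=|w^k|^2+\delta_k^2-|w^{k+1}|^2-|w^k+e^k-w^{k+1}|^2,$$

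which proves (8).

Let $\hat z^k,\hat w^k$ be generated by (6) without errors from $\hat z^0=\hat z$, and set $\hat w^0=\hat w$. These sequences exist by maximality, and the computation above gives $|\hat w^k|\le|\hat w|$. By monotonicity,

$$|z^{k+1}-\hat z^{k+1}|^2+c_k^2|w^{k+1}-\hat w^{k+1}|^2\le\big(|z^k-\hat z^k|+c_k\delta_k\big)^2 .$$

Hence the square root of $|z^k-\hat z^k|^2+\sum_{j<k}c_j^2|w^{j+1}-\hat w^{j+1}|^2$ increases by at most $c_k\delta_k$ in step $k$. This proves (9).

Under (A), (8) shows that $|w^k|$ has a finite limit $\beta$. Divide (9) by $\sigma_k$, which tends to infinity. The left side tends to $(\beta-|\hat w|)_+$. The right side tends to $0$, because for each $K$

$$\sum_{K\le j<k}c_j\delta_j\le\sigma_k\Big(\sum_{j\ge K}\delta_j^2\Big)^{1/2}.$$

Thus $\beta\le|\hat w|$ for every $\hat w$ in the range of $T$, and (7) gives $w^k\to\bar w$. Summing (6) gives the last assertion. ∎

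Now let $A:R^n\to R^n$ be continuous and monotone. We extend the method, including the definition of $\delta_k$, by replacing $\nabla F_k$ with

$$A_k(x)=A(x)+\sum_i(y_i^k+c_kf_i(x))_+\nabla f_i(x)+\frac{\mu^2}{c_k}(x-x^k).$$

We let $S$ be the set of $x\in C$ with $A(x)\cdot(b-x)\ge0$ for all $b\in C$. The case $A=\nabla f_0$ is that of §1. By Minty's lemma,

$$S=\{x\in C\mid A(b)\cdot(b-x)\ge0\ \text{ for all } b\in C\}, \tag{10}$$

so $S$ is closed and convex.

As in [1], the substitution $\xi=\mu x$, with $A$ replaced by $\mu^{-1}A(\mu^{-1}\xi)$, reduces the method to the case $\mu=1$. It divides $\delta_k$ and $\varepsilon_k$ by $\mu$ and preserves all our hypotheses. *We therefore take $\mu=1$ in the proofs.*

Define the Kuhn-Tucker operator $T$ by letting $(v,u)\in T(x,y)$ mean that $x\in X$, $y\ge0$, and

$$v\in A(x)+\sum_iy_i\nabla f_i(x)+N_X(x),\qquad f(x)+u\le0,\qquad y\cdot(f(x)+u)=0. \tag{11}$$

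This operator is maximal monotone [1, Proposition 1]. Convexity of the $f_i$ and monotonicity of $A$ show that (11) implies, for every $b\in X$,

$$0\le(A(x)-v)\cdot(b-x)+y\cdot(f(b)+u)\le(A(b)-v)\cdot(b-x)+y\cdot(f(b)+u). \tag{12}$$

Let $g^k$ be the element of least norm in $A_k(x^{k+1})+N_X(x^{k+1})$, and put

$$v^{k+1}=g^k+(x^k-x^{k+1})/c_k,\qquad u^{k+1}=(y^k-y^{k+1})/c_k .$$

The formula for $y^{k+1}$ shows that (6) holds with $z^k=(x^k,y^k)$, $w^k=(v^k,u^k)$ and $e^k=(g^k,0)$.

**Proposition 5**

*Rule (1) implies $\delta_k=O(\varepsilon_k)$. Hence it implies (A), and also (B) if $c_\infty<\infty$.*

**Proof**

By (6) and (8), $|z^{k+1}-z^k|\le c_k(|w^k|+2\delta_k)$. Once $\varepsilon_k\le1/4$, rule (1) therefore gives $\delta_k\le2\varepsilon_k\beta_k$, where $\beta_k=c_0^{-1}+|w^k|$. Then $\beta_{k+1}\le(1+2\varepsilon_k)\beta_k$ by (8), so $\beta_k$ is bounded. ∎

**Proposition 6**

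*Assume (A). If $S\neq\emptyset$, or if $\{x^k\}$ has a cluster point, then $C\ne\emptyset$ and $(v^k,u^k)\to\bar w=(0,-s)$.*

**Proof**

Suppose first that $\bar x\in S$. For $\lambda>0$, the strongly monotone variational inequality

$$0\in A(x)+(x-\bar x)+\lambda\sum_i(f_i(x)-s_i)_+\nabla f_i(x)+N_X(x) \tag{13}$$

has a solution $x_\lambda$. Put $\pi_\lambda=(f(x_\lambda)-s)_+$. Then $(\bar x-x_\lambda,\,-s-\pi_\lambda)\in T(x_\lambda,\lambda\pi_\lambda)$, and (12) with $b=\bar x$ gives

$$A(\bar x)\cdot(x_\lambda-\bar x)+|x_\lambda-\bar x|^2+\lambda|\pi_\lambda|^2\le0 .$$

As $\lambda\to\infty$, it follows that $x_\lambda$ stays bounded and $\pi_\lambda\to0$. The cluster points of $x_\lambda$ thus lie in $C$, where the first term is nonnegative. Hence $x_\lambda\to\bar x$, and $(0,-s)$ is in the closure of the range of $T$. Every $(v,u)$ in that range has $-u\in U$, and so $|u|\ge|s|$. Therefore $\bar w=(0,-s)$.

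Suppose instead that a subsequence of $\{x^k\}$ tends to $\hat x$. Since $z^k/t_k\to-\bar w$, we have $\bar w=(0,-\bar y)$ with $\bar y=\lim y^k/t_k\ge0$. From (11), $f(\hat x)\le\bar y$. Dividing (12) by $t_k$ along the subsequence gives $\bar y\cdot(f(b)-\bar y)\ge0$, and hence $|f(b)_+|\ge|\bar y|$, for all $b\in X$. Thus $\hat x\in C$ and $\bar y=s$. ∎

## 4. APPLICATION TO CONVEX PROGRAMMING

Without a Kuhn-Tucker pair, $(x^k,y^k)$ cannot stay near any fixed point. We shall instead control a part of it, made up of the component of $x^k$ parallel to $S$ and the multipliers of the constraints that are inactive on $\operatorname{ri}S$.

**Theorem 1**

*Let $X\subset R^n$ and $f_0,\dots,f_m$ be locally nonconical. Run the proximal multiplier method with any $\mu>0$ and any starting pair.*

*(a) Assume (A), as is the case under rule (1). Then every cluster point of $\{x^k\}$ lies in $S$. In particular, $|x^k|\to\infty$ if $S=\emptyset$. If $S$ is nonempty and bounded, then $\operatorname{dist}(x^k,S)\to0$.*

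*(b) Assume (B), as is the case under rule (1) with $c_\infty<\infty$. If $S\ne\emptyset$, then $x^k$ converges to a point $x^\infty\in S$.*

*(c) In (b), suppose also that $f_0,\dots,f_m$ are real analytic, and that $X$ is defined by finitely many inequalities $h_j\le0$ with $h_j$ convex and real analytic on $R^n$. Then there are $M,\gamma>0$ such that, for $k\geq1$,*

$$|x^k-x^\infty|\le M\rho_k^{\gamma},\qquad \rho_k=\Big(\sum_{j<k}c_j^2\Big)^{-1/2}+\sum_{j\ge k/2}c_j\delta_j. \tag{14}$$

**Proof**

Write $A=\nabla f_0$ and $C_k=\{x\in X\mid f(x)\le-u^k\}$. By (11), $x^k\in C_k$ for $k\ge1$.

*(a)* We may suppose that $S\ne\emptyset$ or that $\{x^k\}$ has a cluster point. Then $(v^k,u^k)\to(0,-s)$ by Proposition 6. Given $b\in C$, Proposition 3 provides $b^k\in C_k$ with $b^k\to b$, and (12) gives

$$(A(b^k)-v^k)\cdot(b^k-x^k)\ge0. \tag{15}$$

A cluster point $\hat x$ lies in $C$, and by (15) it satisfies $A(b)\cdot(b-\hat x)\ge0$ for every $b\in C$. Hence $\hat x\in S$ by (10).

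Now let $\bar x\in S$, and suppose that $|x^k|\to\infty$ and $x^k/|x^k|\to d$ along a subsequence. For $\tau>0$, the points $\bar x+\tau(x^k-\bar x)/|x^k|$ tend to $\bar x+\tau d$, which lies in $C$ by convexity. Dividing (15) by $|x^k|$ gives $A(b)\cdot d\le0$ for all $b\in C$. So $\bar x+\tau d\in S$ for every $\tau>0$, by (10). If $S$ is bounded, then $\{x^k\}$ must therefore be bounded, and $\operatorname{dist}(x^k,S)\to0$.

*(b)* Use the notation of §2 with $D=S$ and $\bar x\in\operatorname{ri}S$. Since $f_0$ is constant on $S$, the argument for the inequality in (5) applies to $f_0$ as well. It shows that

$$A(x)\in L^\perp\quad\text{for all } x \text{ near } \bar x. \tag{16}$$

Choose $r>0$ as in Proposition 2, and $\kappa>0$, so that on the closed ball of radius $2r$ about $\bar x$ we have both (16) and $f_i\le s_i-\kappa$ for $i\in J$. By (2), $s_i=0$ for $i\in J$.

Let $p^k=p(x^k)$ and $q^k=q(x^k)$, and let $v_L^k$ be the projection of $v^k$ on $L$. Define

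$$\zeta^k=(p^k,y_J^k),\qquad\omega^k=(v^k_L,u^k_J),$$

where the subscript $J$ selects coordinates. Then $|\omega^k|\le|w^k-\bar w|\to0$. By (6), $\zeta^{k+1}+c_k\omega^{k+1}$ is within $c_k\delta_k$ of $\zeta^k$. Consequently

$$|\zeta^{k+1}|^2+2c_k\,\zeta^{k+1}\cdot\omega^{k+1}\le(|\zeta^k|+c_k\delta_k)^2. \tag{17}$$

We shall show that $\zeta^k\cdot\omega^k\ge0$ for large $k$. Let $b\in X$ satisfy $|b-\bar x|\le2r$ and $f_i(b)\le-u_i^k$ for $i\in I$. Since $A(b)\cdot p^k=0$ and $f_i(b)\le-\kappa$ for $i\in J$, (12) gives

$$\zeta^k\cdot\omega^k\ge(A(b)-v^k)\cdot(\bar x+q^k-b)+\kappa|y_J^k|. \tag{18}$$

If $|q^k|\le r$, Proposition 2(a) allows the choice $b=\bar x+q^k+l$ for any $l\in L$ with $|l|\le r$. The first term on the right of (18) is then $v^k\cdot l$. Maximizing over $l$, we obtain

$$\zeta^k\cdot\omega^k\ge r|v_L^k|+\kappa|y_J^k|\qquad\text{when } |q^k|\le r. \tag{19}$$

Let $K$ be the set of indices with $|q^k|>r$. We claim that, if $K$ is infinite,

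$$\liminf_{k\in K}\ \zeta^k\cdot\omega^k>0. \tag{20}$$

Pass to a subsequence that realizes the lower limit and on which $q^k/|q^k|\to d$. By Proposition 2(b), $a=\bar x+rd$ lies in $C$. It is not in $S$, because $d$ is a unit vector orthogonal to $L$. Hence $A(a)\cdot(a'-a)<0$ for some $a'\in C$. Taking $b=a+\tau(a'-a)$ with $\tau>0$ small, we obtain

$$b\in C,\qquad|b-\bar x|<2r,\qquad A(b)\cdot(a-b)>0 .$$

Also $A(b)\cdot(b-\bar x)\ge0$ by (10). Adding the last two inequalities gives $A(b)\cdot d>0$.

By Proposition 3 there are $b^k\in C_k$ tending to $b$. For large $k$ in the subsequence, these points are admissible in (18), and $(A(b^k)-v^k)\cdot q^k>0$. Since $|q^k|>r$, it follows that

$$\zeta^k\cdot\omega^k\ge(A(b^k)-v^k)\cdot\Big(\bar x+r\frac{q^k}{|q^k|}-b^k\Big)\longrightarrow A(b)\cdot(a-b)>0 .$$

This proves (20).

By (19) and (20), $\zeta^k\cdot\omega^k\ge0$ for all large $k$. Then (17) and (B) show that $\{\zeta^k\}$ is bounded. Hence $\zeta^k\cdot\omega^k\to0$, so $K$ is finite by (20). Thus $\{x^k\}$ is bounded, and (a) gives $q^k\to0$.

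Finally, summing (17) and using (19) gives $\sum_kc_k|v_L^{k+1}|<\infty$. (This step follows Moreau's argument [20] for a fixed point set with nonempty interior.) Since

$$|p^{k+1}-p^k|\le c_k|v^{k+1}_L|+c_k\delta_k,$$

the sequence $\{p^k\}$ converges. So does $\{x^k\}$, and its limit lies in $S$ by (a).

*(c)* It suffices to consider large $k$. The letter $M$ denotes various constants independent of $k$. Let $B$ be a closed ball containing $\bar x$ and every $x^k$.

We first estimate $w^k-\bar w$. Let $T'$ be the operator (11) with $X\cap B$ in place of $X$. Since $w^k\in T'(z^k)$, inequality (9) applies to $T'$. Solve (13) on the compact set $X\cap B$, with $\lambda=\sigma_k$ and with the term $x-\bar x$ omitted. For a solution $x$, put

$$\pi=(f(x)-s)_+,\qquad \hat z=(x,\lambda\pi),\qquad \hat w=(0,-s-\pi)\in T'(\hat z).$$

Inequality (12) for $T'$, with $b=\bar x$, gives $\lambda|\pi|^2\le M$. Hence

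$$|\hat z|\le M\sigma_k^{1/2},\qquad |\hat w|\le|s|+M\sigma_k^{-1/2}.$$

Because $c_j$ is nondecreasing, the indices $\lfloor k/2\rfloor\le j<k$ contribute at least half of $\sigma_k^2$. By (9), one of them satisfies $|w^{j+1}|\le|s|+M\sigma_k^{-1/2}$. Then (8) gives $|w^k|\le|s|+M\rho_k^{1/2}$, and (7) gives

$$|w^k-\bar w|\le M\rho_k^{1/4}. \tag{21}$$

Next we estimate the distance to $S$. For $0\le t\le1$, let $S_t$ consist of the points $x\in X\cap B$ for which some $(v,u)$ within distance $t$ of $\bar w$ satisfies $f(x)\le-u$ and

$$(A(x)-v)\cdot(b-x)\ge0\quad\text{for all } b\in X \text{ with } f(b)\le-u,\ |b-x|\le1 .$$

By convexity, the restriction $|b-x|\le1$ does not change this condition. Thus $S_0=S\cap B$. Put

$$\psi(t)=\sup\{\operatorname{dist}(x,S_0)\mid x\in S_t\}.$$

Proposition 3 and compactness show, as in (a), that $\psi(t)\to0$ as $t\to0$.

All variables in these definitions range over bounded sets, so $\psi$ is definable in the structure $R_{\rm an}$ of globally subanalytic sets. Such a function of one variable, if it tends to $0$ as $t\searrow0$, is $O(t^\alpha)$ for some $\alpha\in(0,1]$ (Łojasiewicz's inequality; see [21]). By (12), $x^k\in S_t$ for $t=|w^k-\bar w|$. Put $\gamma=\alpha/4$. Since $\rho_k$ is nonincreasing, (21) gives

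$$|q^j|\le\operatorname{dist}(x^j,S)\le M\rho_k^\gamma\qquad\text{for all } j\ge k. \tag{22}$$

It remains to estimate the motion parallel to $S$. Let $a$ be the point of $S$ nearest to $x^k$, and put

$$a'=a+M'\rho_k^\gamma(\bar x-a),\qquad b^j=a'+q^j\quad(j\ge k).$$

Consider the constraint functions $f_i-s_i$ together with those defining $X$. Those that vanish at $\bar x$ vanish on $S$. As in Proposition 1, they are invariant under translation by $L$, so they have the same values at $b^j$ as at $x^j$. The others are negative at $\bar x$ and nonpositive at $a$. By convexity, local Lipschitz continuity and (22), they are nonpositive at $b^j$ if the constant $M'$ is large enough.

By analyticity, (16) holds on all of $R^n$. Hence (12) with $b=b^j$ gives

$$(\zeta^j-\zeta')\cdot\omega^j\ge0\quad(j\ge k),\qquad\text{where }\zeta'=(p(a'),0).$$

The argument for (17), applied to $\zeta^j-\zeta'$, now yields $|\zeta^j-\zeta'|\le|\zeta^k-\zeta'|+\rho_k$ for $j\ge k$. Therefore

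$$|x^k-x^\infty|\le|q^k|+2|x^k-a'|+2|y_J^k|+\rho_k .$$

The first two terms are $O(\rho_k^\gamma)$ by (22). By (19) and the boundedness of $\{\zeta^k\}$, we have $|y^k_J|\le M|w^k-\bar w|$. Together with (21), this proves (14). ∎

**Remark 1**

If $c_k\delta_k=O(k^{-1-\eta})$ for some $\eta>0$, then (14) bounds the error by a negative power of $k$. If $c_k$ grows and $c_k\delta_k$ decays geometrically, it gives R-linear convergence.

For bounded $c_k$, linear convergence is impossible on a feasible problem without a Kuhn-Tucker pair. Indeed,

$$|y^{k+1}|\le|y^k|+Mc_k|x^{k+1}-x^\infty|,$$

so a linear rate would keep $\{y^k\}$ bounded. A cluster point of $(x^k,y^k)$ would then be a zero of $T$.

**Remark 2**

Condition (B) cannot be weakened in (b). If $f_0=0$, $\mu=1$ and there are no constraints, the iterates may move a distance $c_k\delta_k$ in a fixed direction at every step.

**Remark 3**

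Assertion (b) fails for general closed convex $X$, even with linear functions. Minimize $-x_2$ subject to $x_3\le0$ over the cone

$$X=\{x\in R^3\mid x_2^2\le x_1x_3,\ x_1\ge0,\ x_3\ge0\}.$$

Every feasible point is optimal. Take exact steps with $\mu=c_k=1$, and write $\Delta=x^{k+1}-x^k$. The vector $\Delta+(0,-1,y^{k+1})$ belongs to the dual cone of $X$, so

$$\Delta_1\ge0,\qquad 4\Delta_1(y^{k+1}+\Delta_3)\ge(1-\Delta_2)^2 .$$

If $x^k$ converged, we would have $\Delta\to0$ and $y^k=O(k)$. Then $\Delta_1$ would eventually exceed a positive multiple of $1/k$, which contradicts convergence.

**Remark 4**

Assertion (b) also fails in Hilbert space, even with quadratic data and a unique solution. In $\ell^2$, minimize $-\sum_jx_j/j$ subject to $\frac12\sum_jj^{-6}x_j^2\le0$. Exact steps from $(0,0)$ with $\mu=c_k=1$ give

$$x_j^{k+1}=\frac{x_j^k+1/j}{1+j^{-6}y^{k+1}} .$$

If $\{x^k\}$ were bounded, then $y^k\le Mk$, and at $k=j^2$ we would have $x_j^k\ge j\exp(-M/j^2)$. Hence $\{x^k\}$ is unbounded and has no weak limit.

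## 5. APPLICATION TO VARIATIONAL INEQUALITIES

We return to a continuous monotone mapping $A$ on $R^n$, with the method and the set $S$ defined in §3. When the constraints are consistent, $S$ is the solution set of $-A(x)\in N_C(x)$ on the feasible set $C$. Theorem 2 of [1] requires this variational inequality to have a solution accompanied by multipliers.

Recall that $A$ is *paramonotone* if $(A(a)-A(b))\cdot(a-b)=0$ implies $A(a)=A(b)$. Gradients of convex functions and cocoercive mappings have this property. As before, $L$ is the subspace parallel to $S$.

**Proposition 7**

*Suppose that $S$ is a single point, or that $S\neq\emptyset$ and $A$ is real analytic and paramonotone. Then (16) holds at every $\bar x\in\operatorname{ri}S$.*

**Proof**

In the first case $L=\{0\}$. In the second, any $a,b\in S$ satisfy $(A(a)-A(b))\cdot(a-b)\le0$, so $A(a)=A(b)$. By analyticity, $A$ is constant on $\bar x+L$. Monotonicity then gives

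$$(A(x)-A(\bar x))\cdot(x-\bar x-l)\ge0\quad\text{for all } x\in R^n,\ l\in L,$$

whence $A(x)-A(\bar x)\in L^\perp$. Finally $A(\bar x)\in L^\perp$, because $\bar x\in\operatorname{ri}S$ and $A(\bar x)\cdot(b-\bar x)\ge0$ for $b\in S$. ∎

**Theorem 2**

*Let $A:R^n\to R^n$ be continuous and monotone, and let $X,f_1,\dots,f_m$ be locally nonconical. Run the proximal multiplier method for variational inequalities with any $\mu>0$ and any starting pair.*

*(a) Under (A), every cluster point of $\{x^k\}$ lies in $S$. If $S=\emptyset$, then $|x^k|\to\infty$. If $S$ is nonempty and bounded, then $\operatorname{dist}(x^k,S)\to0$. In particular, $x^k$ converges to the solution when there is exactly one.*

*(b) Under (B), if $S\ne\emptyset$ and (16) holds at some $\bar x\in\operatorname{ri}S$, then $x^k$ converges to a point of $S$. This covers every solvable problem in which $A$ is real analytic and paramonotone.*

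*(c) In (b), if $A,f_1,\dots,f_m$ are real analytic and $X$ is as in Theorem 1(c), then (14) holds.*

**Proof**

In the proof of Theorem 1, the function $f_0$ served only to establish (16). Everything else used the continuity and monotonicity of $A$ and, in part (c), its analyticity. That proof therefore applies here. The last sentence of (b) follows from Proposition 7. ∎

**Remark 5**

Hypothesis (16) cannot be omitted from (b), even for affine $A$ and quadratic constraints. In $R^3$, take

$$A(x)=(-x_3,\,-1,\,x_1),\qquad X=\{x\mid x_2^2\le x_3\},\qquad f_1(x)=x_3 .$$

Then $S=C$ is the $x_1$-axis. At points of $C$, the second component of $v$ in (11) equals $-1$, so $T$ has no zero. Exact steps with $\mu=c_k=1$ and $y^0=0$ give

$$x_1^{k+1}-x_1^k=x_3^{k+1}=y^{k+1}-y^k .$$

If $x^k$ converged, so would $y^k$, and the limit would be a zero of $T$. Hence $x^k$ does not converge.
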